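# Minimax linear estimators of tail thickness in convex threshold-stable models

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Pareto data, the best unbiased estimator of tail thickness is linear in the log order statistics. We prove a minimax counterpart for independent samples from any closed convex cone of log quantile functions that is invariant under a change of units, stable under raising the threshold, and uniformly regularly varying. No density or second-order condition is needed. Linear estimators are minimax for relative squared error up to a factor free of the sample size. If the optimal rate is slower than $n^{-1/2}$, this factor is asymptotically at most 1.25, and for equal-tailed confidence limits it tends to one.

*Keywords:* Least-squares; Heavy tails; Order statistics; Minimax risk; Robustness

## 1. Introduction

If $P(X>x)$ varies regularly with index $-\alpha$, the number $\gamma=1/\alpha$ measures the thickness of the tail. Write $\ln X=Q(E)$, where $E$ is unit exponential and $Q$ is nondecreasing. The graph of $Q$ is the population version of the log–log plot, and regular variation means that $Q(s+u)-Q(s)\to\gamma u$ as $s\to\infty$. Given order statistics $X_{(1)}\le\cdots\le X_{(n)}$, we call an estimator of $\gamma$ *linear* if it has the form

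$$\hat\gamma=\sum_{i=1}^{n-1}c_i\,(\ln X_{(n-i+1)}-\ln X_{(n-i)}) \tag{1.1}$$

with nonrandom weights. Least-squares slopes of the log–log plot are linear. So are the estimator of Hill (1975) and the kernel estimators of Csörgő et al. (1985).

When $Q$ is a straight line, Aban and Meerschaert (2004) showed that generalized least-squares yields Hill's estimator, and that no unbiased estimator, linear or not, has smaller variance. Their Remark 3.3 leaves open the question of robustness to departures from the Pareto law.

Optimality under such departures has been studied for particular classes of distributions, usually defined by an envelope on the deviation from a power law. Hall and Welsh (1984) found the optimal rate. Further lower bounds and adaptive rates appear in Beirlant et al. (2006), Novak (2014), Carpentier and Kim (2015) and Boucheron and Thomas (2015). The closest work to ours is Drees (2001), who proved that local experiments in an envelope class of densities converge to white noise, and deduced minimax bounds under zero–one loss. Confidence sets in envelope classes are treated by Sasaki and Wang (2022) and in the preprint arXiv:2612.08077.

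In Gaussian models there is a general theory: affine estimators of a linear functional are nearly minimax over every convex parameter set, and exactly so for one-sided confidence limits. See Ibragimov and Khas'minskii (1985), Donoho (1994) and Armstrong and Kolesár (2018). For independent samples, Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) obtain related results for affine functionals on families closed under mixing. Here $\gamma$ is linear in $Q$ but not affine in the distribution, and a convex set of functions $Q$ need not be closed under mixing. It may also contain discrete laws, for which no likelihood expansion is available. In fact convexity in $Q$ is not enough to make linear estimators nearly minimax (Theorem 4.4).

In this paper, we show that threshold stability fills the gap: the upper part of an admissible population should again be admissible. We consider any closed convex cone of functions $Q$ that has this property, is invariant under a change of units, and is uniformly regularly varying. For every sample size, a deterministic convex problem gives the minimax risk up to constants, and a linear estimator attains it. If the rate is slower than $n^{-1/2}$, the same problem gives the exact asymptotic length of the shortest equal-tailed confidence limits, again attained by a linear estimator. For squared error, the asymptotic cost of linearity is then at most the Ibragimov–Khas'minskii constant, and this bound is sharp. By contrast, if the optimal length varies regularly with index in $(-1/2,0)$, Hill's estimator fails to attain it for every nonrandom choice of the number of order statistics.

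## 2. Best linear estimator

In this section, we define the models and construct the estimators. Let $E_1,\dots,E_n$ be i.i.d. unit exponential and let $Y_j=\ln X_j=Q(E_j)$. The function $Q:[0,\infty)\to\mathbb R$ is nondecreasing and right continuous, with tail thickness $\gamma(Q)\in(0,\infty)$. Thus $X$ is bounded away from zero, as it is when the data are exceedances of a fixed positive level.

A nonempty set $\mathcal Q$ of such functions, with $\mathcal Q_1=\{Q\in\mathcal Q:\gamma(Q)=1\}$, is a *tail model* if the following conditions hold.

**(M1)** If $Q,\tilde Q\in\mathcal Q$, $a,b\ge0$, $a+b>0$ and $\mu\in\mathbb R$, then $aQ+b\tilde Q+\mu\in\mathcal Q$.

**(M2)** If $Q\in\mathcal Q$ and $a\ge0$, then $Q(\cdot+a)\in\mathcal Q$.

**(M3)** The function $\kappa(s)=\sup\{|Q(x+u)-Q(x)-u|:Q\in\mathcal Q_1,\ x\ge s,\ 0\le u\le1\}$ is finite at $s=0$ and tends to zero as $s\to\infty$.

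**(M4)** $\mathcal Q_1$ is closed under locally uniform convergence.

Condition (M2) is threshold stability, since $Q(\cdot+a)$ describes the top fraction $e^{-a}$ of the population. Put $K=1+\kappa(0)$. For $Q\in\mathcal Q_1$, the functions $Q(\cdot+a)-Q(a)$ converge locally uniformly to $\mathrm{id}(s)=s$, so every tail model contains the Pareto laws.

For example, if $a:[0,\infty)\to(0,1]$ is nonincreasing and tends to zero, each of the conditions

$$Q\text{ is absolutely continuous and }|Q'(s)-\gamma|\le\gamma a(s), \tag{2.1}$$

$$|Q(s)-\mu-\gamma s|\le\gamma a(s)\quad\text{for some }\mu \tag{2.2}$$

defines a tail model. The second allows discrete laws. One can also permit terms $\gamma c_je^{-\rho_js}$, with finitely many given exponents $\rho_j>0$ and $|c_j|\le A_j$, or require $Q$ to be convex or concave. More generally, any family with $\gamma=1$ that satisfies (M3) generates a tail model with the same $\kappa$, through the closed convex hull of its shifts.

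We use two measures of accuracy. The first is

$$R_n=\inf_{\hat\gamma}\sup_{Q\in\mathcal Q}E\{\hat\gamma/\gamma(Q)-1\}^2,$$

where the infimum is over all estimators. For the second, which follows Huber (1968), fix $p\in(0,1/2)$ and put $z=\Phi^{-1}(1-p)$, with $\Phi$ the standard normal distribution function. An estimator *attains the half-length* $\ell$ if

$$P\{\hat\gamma>(1+\ell)\gamma\}\le p\quad\text{and}\quad P\{\hat\gamma<(1-\ell)\gamma\}\le p\qquad\text{for all }Q\in\mathcal Q.$$

For $\ell<1$, the numbers $\hat\gamma/(1\pm\ell)$ are then equal-tailed confidence limits. Let $\ell_n$ be the infimum of the attainable half-lengths. Define $R_n^{\rm lin}$ and $\ell_n^{\rm lin}$ in the same way, allowing only estimators (1.1).

Let $\mathcal H=L^2([0,\infty),e^{-s}ds)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. If $f\in\mathcal H$ and $F(s)=\int_0^sf$, then

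$$\langle F-f,1\rangle=0,\qquad\|F-f\|=\|f\|,\qquad|F(s)|\le e^{s/2}\|f\|. \tag{2.3}$$

The identities follow by integration by parts for compactly supported $f$, and then by density (cf. Efron and Johnstone, 1990). The last bound is Cauchy–Schwarz.

Let $\mathcal Q^\circ$ and $\mathcal Q_1^\circ$ consist of the absolutely continuous members of $\mathcal Q$ and $\mathcal Q_1$ with $Q'\in\mathcal H$. For $w\in\mathcal H$ and $\varepsilon>0$ define

$$b(w)=\sup_{Q\in\mathcal Q_1^\circ}|\langle w,Q'\rangle-1|,\qquad\omega(\varepsilon)=\inf_w\{b(w)+\varepsilon\|w\|\},\qquad M_n=\inf_w\Big\{b(w)^2+\frac{\|w\|^2}n\Big\}. \tag{2.4}$$

Here $b(w)$ plays the role of a maximal bias and $\|w\|^2/n$ that of a variance. The function $\omega$ is nondecreasing and $\omega(\varepsilon)/\varepsilon$ is nonincreasing. Taking $Q=\mathrm{id}$ gives $b(w)+\|w\|\ge1$, so $\omega>0$. The weight $w(s)=e^sI\{x\le s\le x+1\}$ has $b(w)\le\kappa(x)$, so $\omega(0+)=0$ and $M_n\to0$.

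Let $V$ be the closed linear span of $\{Q':Q\in\mathcal Q_1^\circ\}$. Projecting $w$ on $V$ preserves $b(w)$ and does not increase $\|w\|$, so we may always take $w\in V$ in (2.4). Our first lemma adapts the duality of Donoho (1994) to relative error.

**Lemma 2.1.** *Let $\mathcal C$ be the set of pairs $(f,\delta)$ such that $f=(Q_+'-Q_-')/2$ for some $Q_\pm\in\mathcal Q^\circ$ with $\gamma(Q_\pm)=1\pm\delta$. Then*

$$\omega(\varepsilon)=\sup\{\delta:(f,\delta)\in\mathcal C,\ \|f\|\le\varepsilon\},$$

*and the infimum defining $\omega(\varepsilon)$ is attained.*

**Proof.** Call the supremum $\tilde\omega$. For $(f,\delta)\in\mathcal C$,

$$\langle w,f\rangle\ge\tfrac12\{(1+\delta)(1-b(w))-(1-\delta)(1+b(w))\}=\delta-b(w), \tag{2.5}$$

so $\tilde\omega\le\omega(\varepsilon)$. The convex set $\mathcal C$ does not meet the open convex set $\{\|f\|<\varepsilon,\ \delta>\tilde\omega\}$. Hence there is a nonzero pair $(w,\lambda)$, with $\lambda\ge0$, such that

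$$\lambda\delta-\langle w,f\rangle\le\lambda\tilde\omega-\varepsilon\|w\|\quad\text{on }\mathcal C.$$

Since $(0,0)\in\mathcal C$, we have $\lambda>0$, and we may take $\lambda=1$. If $Q\in\mathcal Q_1^\circ$ and $|\delta|<1$, then $(\delta Q',\delta)\in\mathcal C$. Letting $\delta\to\pm1$ gives $b(w)\le\tilde\omega-\varepsilon\|w\|$. □

Our sharp results require that

$$\omega(\varepsilon)/\varepsilon\to\infty\quad\text{as }\varepsilon\to0. \tag{2.6}$$

Theorem 3.1 will show that this holds exactly when the rate $n^{-1/2}$ is unattainable.

**Lemma 2.2.** *Assume (2.6). If $w_n\in V$ and $b(w_n)\to0$, then $\|w_n\|\to\infty$ and $w_n/\|w_n\|\to0$ weakly in $\mathcal H$.*

**Proof.** By (2.4), $\omega(\varepsilon)/\varepsilon\le\liminf\|w_n\|$ for every $\varepsilon$, which proves the first claim. Hence $\langle w_n,Q'\rangle/\|w_n\|\to0$ for $Q\in\mathcal Q_1^\circ$. This extends to all elements of $V$ by density, and $w_n$ is orthogonal to $V^\perp$. □

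Next we use threshold stability. Fix $\tau\in(0,1/2]$ and a smooth probability density $\varphi$ supported in $(0,\tau)$. In this section $C$ denotes constants depending only on $\tau$ and $\varphi$. Define

$$Sf(s)=\int\varphi(a)f(s+a)\,da.$$

On $\mathcal H$ this operator has norm at most $e^{\tau/2}$, and its adjoint is $S^*w(x)=e^x\langle w,\varphi(x-\cdot)\rangle$. Averaging over thresholds was used by Resnick and Stărică (1997) to smooth Hill's estimator. For us its value is that it maps the model into itself.

**Lemma 2.3.** *If $Q\in\mathcal Q_1$, then $SQ\in\mathcal Q_1^\circ$ and*

$$|(SQ)'(s)-1|+|(SQ)''(s)|\le C\kappa(s). \tag{2.7}$$

*Moreover, $\int S^*w(x)e^{-x}\,dQ(x)=\langle w,(SQ)'\rangle$ for every $w\in\mathcal H$.*

**Proof.** Divide $(0,\tau)$ into $m$ intervals of equal $\varphi$-mass, and move each mass to the left endpoint of its interval. The resulting average of shifts of $Q$ lies in $\mathcal Q_1$ by (M1) and (M2). By monotonicity it is uniformly within $K/m$ of $SQ$, so (M4) gives $SQ\in\mathcal Q_1$.

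With $\zeta=Q-\mathrm{id}$ and $k=1,2$,

$$(S\zeta)^{(k)}(s)=(-1)^k\int\varphi^{(k)}(a)\{\zeta(s+a)-\zeta(s)\}\,da,$$

which gives (2.7). The last claim follows from $(SQ)'(s)=\int\varphi(x-s)\,dQ(x)$ and Fubini's theorem. □

Given $w\in\mathcal H$ and $1\le L\le n$, let $w^\circ=wI_{[0,\ln(n/L)]}$, $v=S^*w^\circ$ and $d=\langle w-w^\circ,1\rangle$. Note that $|d|\le\|w\|\sqrt{L/n}$. Our estimators are multiples of

$$T=\frac1n\sum_{i=1}^{n-1}v\big(\ln(n/i)\big)\;i\,(Y_{(n-i+1)}-Y_{(n-i)}). \tag{2.8}$$

Put $\psi(x)=\int_0^xv-v(x)$. By (2.3), $\psi(E)$ has mean zero and variance $\|v\|^2\le e^\tau\|w\|^2$. Let $m_j$ be the largest value of $|v|$, $|v'|$ and $|v''|$ on $[j,j+1]$. Cauchy–Schwarz gives $m_j^2\le C\int_{(j-1)_+}^{j+1}w^2$, so

$$\sum_{j\ge0}e^{-j}m_j^2\le C\|w\|^2. \tag{2.9}$$

**Lemma 2.4.** *For every $Q\in\mathcal Q_1$,*

$$T=1-d+\beta+\frac1n\sum_{j=1}^n\psi(E_j)+\Delta,$$

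*where $\beta$ is nonrandom, $|\beta|\le b(w)$, and*

$$(nE\Delta^2)^{1/2}\le C\Big(\sum_je^{-j}\kappa(j)^2m_j^2\Big)^{1/2}+C\|w\|\big\{KL^{-1/2}+\kappa(\ln(n/L))L^{1/2}\big\}. \tag{2.10}$$

**Proof.** Let $G(t)=tv(-\ln t)$, $G(0)=0$, and $N(x)=\#\{j:E_j\ge x\}$. Since $G(1)=0$,

$$T=\int G(N(x)/n)\,dQ(x).$$

At $t=e^{-x}$ we have $G'(t)=v(x)-v'(x)$ and $G''(t)=\{v''(x)-v'(x)\}/t$. Thus $|G''(t)|\le C\|w\|t^{-3/2}$ by (2.9). Also $G$ vanishes on $[0,t_0]$, where $t_0=L/(en)$. We expand $G(N(x)/n)$ about $e^{-x}$ and treat the three terms in turn.

By Lemma 2.3 the constant term integrates to

$$\langle w^\circ,(SQ)'\rangle=\langle w,(SQ)'\rangle-d-\langle w-w^\circ,(SQ)'-1\rangle.$$

The first term on the right is $1+\beta$ with $|\beta|\le b(w)$, because $SQ\in\mathcal Q_1^\circ$. The last is at most $C\kappa(\ln(n/L))\|w\|\sqrt{L/n}$ in absolute value.

The linear term integrates to the centered sample mean of $(\psi+\chi)(E_j)$, where

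$$\chi(y)=\int_{(0,y]}(v-v')\,d\zeta,\qquad\zeta=Q-\mathrm{id}.$$

For $j<y\le j+1$, integration by parts against $\zeta-\zeta(j)$ bounds the integral over $(j,y]$ by $4\kappa(j)m_j$. Hence, by Young's convolution inequality,

$$\|\chi\|^2\le16\sum_k\Big(\sum_{j\le k}e^{-(k-j)/2}\,e^{-j/2}\kappa(j)m_j\Big)^2\le C\sum_je^{-j}\kappa(j)^2m_j^2.$$

Finally let $r(y,t)=G(y)-G(t)-G'(t)(y-t)$. For $t\ge t_0$ we use

$$\int_t^y(y-u)u^{-3/2}\,du=2t^{-1/2}(\sqrt y-\sqrt t)^2\le2t^{-3/2}(y-t)^2.$$

For $t<t_0$ we use $\sup|G''|\le C\|w\|t_0^{-3/2}$. In both cases $|r(y,t)|\le C\|w\|(y-t)^2(t\vee t_0)^{-3/2}$. The variable $N(x)$ is binomial with mean $\lambda=ne^{-x}$ and fourth central moment at most $3\lambda^2+\lambda$. Therefore

$$\{E\,r(N(x)/n,e^{-x})^2\}^{1/2}\le\frac{C\|w\|}{\sqrt n}\,\frac{\lambda+\sqrt\lambda}{(\lambda\vee L)^{3/2}}.$$

Each interval $(j,j+1]$ has $dQ$-mass at most $K$. Minkowski's inequality and summation of geometric series bound the root mean square of the integrated remainder by $CK\|w\|/\sqrt{nL}$. □

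**Theorem 2.5.** *There is an absolute constant $C$ such that $R_n^{\rm lin}\le CK^2\omega(n^{-1/2})^2$ for every tail model and every $n\ge2$. If (2.6) holds, then*

$$\ell_n^{\rm lin}\le(1+o(1))\,\omega(z/\sqrt n),\qquad R_n^{\rm lin}\le(1+o(1))M_n.$$

**Proof.** Linear estimators are scale equivariant in $Y$, so it suffices to consider $Q\in\mathcal Q_1$. Take $\tau=1/2$, one fixed $\varphi$, and $L=1$. Lemma 2.4 and (2.9) give $\{E(T-1)^2\}^{1/2}\le b(w)+CK\|w\|/\sqrt n$. Minimizing over $w$ proves the first claim.

Now assume (2.6) and fix any $\tau$. Let $w_n\in V$ be such that $b_n=b(w_n)$ and $s_n=\|w_n\|/\sqrt n$ tend to zero. Choose $L=L_n\to\infty$ so slowly that $L\le\sqrt n$ and $\{s_n+\kappa(\tfrac12\ln n)\}\sqrt L\to0$. Then $d\to0$, and the second term in (2.10) is $o(\|w_n\|)$.

For fixed $j$ and large $n$, the values of $v,v',v''$ on $[j,j+1]$ are inner products of $w_n$ with elements of a fixed compact subset of $\mathcal H$. Lemma 2.2 therefore gives $m_j=o(\|w_n\|)$. Since $\kappa(j)\to0$, it follows from (2.9) that the first term in (2.10) is also $o(\|w_n\|)$. Thus $\hat\gamma=T/(1-d)$ satisfies

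$$(1-d)(\hat\gamma-1)=\beta+s_n(Z_n+\Delta_n),\qquad|\beta|\le b_n,\qquad\sup_{Q\in\mathcal Q_1}E\Delta_n^2\to0,$$

where $Z_n=\sum_j\psi(E_j)/(\|w_n\|\sqrt n)$ does not depend on $Q$.

By (2.9), and because $v$ vanishes beyond $\ln(n/L)+1$, we have $\sup|\psi|\le C\|w_n\|\sqrt{n/L}$. The summands of $Z_n$ are therefore uniformly $O(L^{-1/2})$. By Lindeberg's theorem, every subsequential limit of $Z_n$ is centered normal with variance at most $e^\tau$.

Consequently the maximal risk is at most $(e^\tau+o(1))(b_n^2+s_n^2)$. Since $\Phi(-e^{\tau/2}z)<p$, the estimator also attains the half-length $e^\tau(b_n+zs_n)$ for large $n$. Choose $w_n$ to attain the relevant infimum in (2.4) up to a factor $1+o(1)$, and then let $\tau\to0$. □

**Remark 2.6.** The normalized spacings in (2.8) are the responses produced by the Cholesky transformation of Aban and Meerschaert (2004). They also underlie the regressions of Beirlant et al. (1999) and Feuerverger and Hall (1999). If the supremum in Lemma 2.1 is attained at $(f,\delta)$, equality in Cauchy–Schwarz forces the optimal $w$ to be a multiple of $f$. The weights are then those of a least-squares regression on the least favorable direction. In the exact Pareto model the optimal weight for $\varepsilon<1$ is $w=1$, which is Hill's weight.

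## 3. Minimax estimator

In this section, we show that nonlinear estimators offer little or no improvement on Theorem 2.5. Let $B(c)$ be the minimax mean squared error for estimating $\theta\in[-c,c]$ from one $N(\theta,1)$ observation. The Ibragimov–Khas'minskii constant is

$$\mu^*=\sup_{c>0}\frac{c^2}{(1+c^2)B(c)}.$$

Donoho et al. (1990) showed that $\mu^*\le1.25$.

**Theorem 3.1.** (a) *There is an absolute constant $C$ such that, for every tail model and every $n\ge2$,*

$$C^{-1}K^{-2}\omega(n^{-1/2})^2\le R_n\le R_n^{\rm lin}\le CK^2\omega(n^{-1/2})^2.$$

*In particular, either $nR_n^{\rm lin}$ is bounded or $nR_n\to\infty$, and the second case is equivalent to (2.6).*

(b) *For every tail model with $nR_n\to\infty$ and every $p\in(0,1/2)$,*

$$\ell_n\sim\ell_n^{\rm lin}\sim\omega(z/\sqrt n),\qquad R_n^{\rm lin}\sim M_n,\qquad\limsup_{n\to\infty}\frac{R_n^{\rm lin}}{R_n}\le\mu^*.$$

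**Proof.** We first turn a pair $(f,\delta)\in\mathcal C$, arising from $Q_\pm$, into a smooth submodel. Let

$$P_{\pm1}=(1-\tau)\{SQ_\pm-SQ_\pm(0)\}+\tau\,\mathrm{id},\qquad D=\tfrac12(P_1-P_{-1}),$$

and put $P_\theta=\tfrac12(P_1+P_{-1})+\theta D$ for $|\theta|\le1$. By Lemma 2.3, $P_\theta\in\mathcal Q$, and $\gamma(P_\theta)=1+\theta\delta'$ with $\delta'=(1-\tau)\delta$. Moreover,

$$P_\theta(0)=0,\qquad P_\theta'\ge\tau,\qquad|P_\theta'(s)-\gamma(P_\theta)|+|P_\theta''(s)|\le C\kappa(s). \tag{3.1}$$

Since $D'=(1-\tau)Sf$, we have $\|D'\|\le\|f\|$. By (2.3), the function $U=|D|+|D'|$ satisfies $\|U\|\le3\|f\|$.

Apply the bijection $P_0^{-1}$ to each $Y_j$. The transformed observation has survival function $e^{-s+\xi(s)}$, where $\xi(s)=s-P_\theta^{-1}(P_0(s))$. Its density relative to the unit exponential law is $\Lambda_\theta=e^\xi(1-\xi')$. The identity $P_\theta(s)-P_\theta(s-\xi)=\theta D(s)$, its derivative, and the mean value theorem give

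$$\xi=\frac{\theta D(s)}{P_\theta'(s_1)},\qquad\xi'=\frac{\theta D'(s)-P_\theta''(s_2)\,\xi}{P_\theta'(s-\xi)}, \tag{3.2}$$

with $s_1,s_2$ between $s$ and $s-\xi$. In particular,

$$|\xi|\le1/\tau\quad\text{and}\quad|\Lambda_\theta^{1/2}-1|\le|\Lambda_\theta-1|\le CKU\qquad\text{wherever }|D|\le1. \tag{3.3}$$

For every $x$ we also have

$$\int_x^\infty(\Lambda_\theta^{1/2}-1)^2e^{-s}\,ds\le\int_x^\infty(\Lambda_\theta+1)e^{-s}\,ds=e^{-x}(1+e^{\xi(x)}). \tag{3.4}$$

To prove (a), take $\tau=1/2$ and $\varepsilon=c/(K\sqrt n)$ with $0<c\le1$. By Lemma 2.1 we can choose $\|f\|\le\varepsilon$ and $\delta\ge\omega(\varepsilon)/2$. By (2.3), $|D|\le1$ up to $x=\ln(n/c^2)$. Then (3.3) and (3.4) give $n\|\Lambda_1^{1/2}-1\|^2\le Cc^2$.

The total variation distance between the laws of the sample at $\theta=0$ and $\theta=1$ is at most $\sqrt n\|\Lambda_1^{1/2}-1\|$. It is therefore at most $1/2$ for a small absolute constant $c$. At one of these two points, any estimator errs by at least $\delta/4$ with probability at least $1/4$. Since $\gamma\le3/2$ there, $R_n\ge\delta^2/144$. Now $\omega(\varepsilon)\ge(c/K)\omega(n^{-1/2})$, which gives the lower bound in (a). The upper bound is in Theorem 2.5, and the last assertion follows from the monotonicity of $\omega(\varepsilon)/\varepsilon$.

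For (b), we need submodels whose information comes entirely from the tail.

**Lemma 3.2.** *Assume (2.6), and fix $c>0$ and $\tau$. There are pairs $(f_n,\delta_n)\in\mathcal C$, with $\delta_n\sim\omega(c/\sqrt n)$, for which $h_n=\sqrt n(D-D')$ has mean zero and $\|h_n\|\le c$, and for which the following holds. Along any subsequence with $\|h_n\|\to\iota$, and for each $|\theta|\le1$,*

$$\sum_j\ln\Lambda_\theta(E_j)=\frac\theta{\sqrt n}\sum_jh_n(E_j)-\frac{\theta^2\iota^2}2+o_P(1),\qquad\frac1{\sqrt n}\sum_jh_n(E_j)\Rightarrow N(0,\iota^2).$$

**Proof.** Here constants may also depend on $K$ and $c$. Let $\varepsilon_n=c/\sqrt n$, and let $w_n\in V$ attain $\omega(\varepsilon_n)$. Choose $\|f_n\|\le\varepsilon_n$ and $\delta_n\ge\omega(\varepsilon_n)-\varepsilon_n$. Then $\delta_n\sim\omega(\varepsilon_n)$ by (2.6). The claims about the mean and norm of $h_n$ follow from (2.3).

By (2.5), $\langle w_n,f_n\rangle\ge\varepsilon_n(\|w_n\|-1)$, and so

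$$\Big\|\frac{f_n}{\varepsilon_n}-\frac{w_n}{\|w_n\|}\Big\|^2\le\frac2{\|w_n\|}.$$

Lemma 2.2 shows that $\sqrt nf_n\to0$ weakly. Hence $\sqrt nSf_n\to0$, and so $\sqrt nU\to0$, uniformly on bounded intervals.

By (3.1), $|D'(s)|\le\delta_n+C\kappa(s)$. Together with the local convergence, this gives $\sup|D'|\to0$. For fixed $A,A'>0$, apply (2.3) up to the point $\ln n-A'$ to get

$$\sup_{s\le\ln n+A}|D(s)|\le ce^{-A'/2}+(A+A')\sup|D'|.$$

As $A'$ is arbitrary, $U\to0$ uniformly on $[0,x_n]$, where $x_n=\ln n+A$. Beyond $x_n$ we have $U(s)\le o(1)(1+s-x_n)$, so

$$n\int_{x_n}^\infty U^2e^{-s}\,ds\to0. \tag{3.5}$$

These two facts give the Lindeberg condition for $h_n$, and hence the stated normal limit.

We next show that

$$\sqrt n\,\|g_n\|\to0,\qquad\text{where }g_n=\Lambda_\theta^{1/2}-1-\tfrac12\theta(D-D'). \tag{3.6}$$

Take $A>1$. On $[0,A]$, (3.3) gives $\sqrt n|g_n|\le C\sqrt nU\to0$ uniformly. On $[A,x_n]$ the function $\xi$ tends to zero uniformly, so (3.1) and (3.2) give

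$$|\xi-\theta D|+|\xi'-\theta D'|\le C\{\kappa(A-1)+o(1)\}U.$$

On this interval $\Lambda_\theta^{1/2}-1=\tfrac12(\xi-\xi')+O(U^2)$, so $|g_n|$ obeys a bound of the same form. On $[x_n,\infty)$ we use (3.4) and (3.5). Altogether,

$$\limsup n\|g_n\|^2\le C\{\kappa(A-1)^2+e^{-A}\},$$

and letting $A\to\infty$ proves (3.6).

The rest is Le Cam's argument. Put $W_j=\Lambda_\theta^{1/2}(E_j)-1$, so that $EW_j=-EW_j^2/2$. By (3.6) and the Lindeberg condition,

$$\sum_jW_j=\frac\theta{2\sqrt n}\sum_jh_n(E_j)-\frac{\theta^2\iota^2}8+o_P(1),\qquad\sum_jW_j^2=\frac{\theta^2\iota^2}4+o_P(1),$$

and $\max_j|W_j|=o_P(1)$. Now expand $2\sum_j\ln(1+W_j)$. □

We return to (b). It suffices to prove each lower bound along subsequences with $\|h_n\|\to\iota\le c$. By Lemma 3.2 and Le Cam's third lemma, a sequence of statistics that is tight under $\theta=0$ has a subsequence converging in law, under every $\theta$, to a randomized statistic based on one $N(\iota\theta,1)$ observation. See the proof of Theorem 7.10 in van der Vaart (1998).

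First take $c<z$, and suppose that half-lengths $\ell<\delta_n'=(1-\tau)\delta_n$ are attained along a subsequence. Since $(1-\delta_n')(1+\ell)<(1+\delta_n')(1-\ell)$, we obtain tests of $\theta=-1$ against $\theta=1$ with both error probabilities at most $p$. In the limit, the errors of any test sum to at least $2\Phi(-\iota)>2p$, a contradiction. Hence, for large $n$,

$$\ell_n\ge\delta_n'\ge(1-\tau-o(1))\,(c/z)\,\omega(z/\sqrt n).$$

Let $\tau\to0$ and $c\uparrow z$. With Theorem 2.5, this proves $\ell_n\sim\ell_n^{\rm lin}\sim\omega(z/\sqrt n)$.

Next let $c>0$ be arbitrary and put $t_n=(\hat\gamma-1)/\delta_n'$. The risk of $\hat\gamma$ at $P_\theta$ is $(1+o(1))\delta_n'^2E_\theta(t_n-\theta)^2$, uniformly in $\theta$. For a lower bound we may assume that $\sup_\theta E_\theta(t_n-\theta)^2$ is bounded. By Fatou's lemma, its lower limit along the subsequence is at least the maximal risk of the limiting statistic $t$. Since $\iota\le c$, that risk is at least $B(c)/c^2$.

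If $\hat\gamma$ is linear, then $E_\theta t_n$ is affine in $\theta$, because $Y_{(i)}=P_\theta(E_{(i)})$. By uniform integrability, $E_\theta t=a_0+a_1\theta$. The Cramér–Rao inequality gives $\mathrm{Var}_\theta\,t\ge a_1^2/c^2$ for $|\theta|<1$ (if $\iota=0$ then $a_1=0$). The maximal risk of $t$ is thus at least $(1-a_1)^2+a_1^2/c^2\ge1/(1+c^2)$. Letting $\tau\to0$, we obtain for each $c>0$

$$\liminf\frac{R_n^{\rm lin}}{F_n(c)}\ge1,\qquad\liminf\frac{R_n}{F_n(c)}\ge\frac1{\mu^*},\qquad\text{where }F_n(c)=\frac{\omega(c/\sqrt n)^2}{1+c^2}. \tag{3.7}$$

It remains to replace $F_n(c)$ by $M_n$. Let $(x_0,y_0)$ be the point nearest the origin in the closure of the convex set

$$\{(x,y):x\ge b(w),\ y\ge\|w\|/\sqrt n\ \text{ for some }w\in V\}.$$

Then $x_0^2+y_0^2=M_n$, and $x_0x+y_0y\ge M_n$ on this set. Lemma 2.2 excludes $x_0=0$, and $b(w)+\|w\|\ge1$ excludes $y_0=0$ once $M_n<1$. It follows that $F_n(y_0/x_0)\ge M_n$.

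Fix $c_0>1$, and let $c_n$ be the point of $[1/c_0,c_0]$ nearest to $y_0/x_0$. The monotonicity of $\omega(\varepsilon)$ and of $\omega(\varepsilon)/\varepsilon$ gives $F_n(c_n)\ge M_n/(1+c_0^{-2})$. It also gives $F_n(c_n)\sim F_n(c)$ along any subsequence with $c_n\to c$. Since $c_0$ is arbitrary, (3.7) holds with $M_n$ in place of $F_n(c)$. Theorem 2.5 completes the proof. □

**Corollary 3.3.** *In the model (2.1), with any nonincreasing envelope $a:[0,\infty)\to(0,1]$ tending to zero, $\ell_n$ and $\ell_n^{\rm lin}$ are asymptotic to the positive root $\delta$ of*

$$n\int_0^\infty(\delta-a(s))_+^2\,e^{-s}\,ds=z^2.$$

**Proof.** For $0<\delta<1$, the functions $f$ with $(f,\delta)\in\mathcal C$ are exactly those with $|f-\delta|\le a$. The shortest is $(\delta-a)_+$, and its norm is $o(\delta)$ as $\delta\to0$, because $a>0$. So (2.6) holds, and Lemma 2.1 and Theorem 3.1 apply. □

For $a(s)=Ae^{-\rho s}$ this gives

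$$\ell_n\sim A^{1/(2\rho+1)}\left\{\frac{(\rho+1)(2\rho+1)z^2}{2\rho^2n}\right\}^{\rho/(2\rho+1)}.$$

This special case is the equal-tailed counterpart of the bounds of Drees (2001). Its weight function is a rescaling of the kernel $(1-t^\rho)_+$ of Csörgő et al. (1985).

**Remark 3.4.** The optimal weights depend on the model, which is taken as given; Theorem 3.1 makes no claim about adaptation between models. When the rate $n^{-1/2}$ is attainable, we obtain only the constant factor in part (a).

## 4. Other estimators

In Section 3, we showed that the optimality of linear estimators survives departures from the Pareto law. We now examine Hill's estimator

$$\hat\gamma_k=\frac1k\sum_{i=1}^k(Y_{(n-i+1)}-Y_{(n-k)})$$

and two nonlinear competitors. Hill's weight function is $u_{k/n}$, where $u_t=t^{-1}I_{[-\ln t,\infty)}$. Note that $\|u_t\|^2=1/t$ and $\langle u_t,u_{t'}\rangle=\min(\|u_t\|^2,\|u_{t'}\|^2)$. We need a uniform version of a familiar expansion.

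**Lemma 4.1.** *Let $a$ be bounded, nonincreasing and tending to zero, and let $k\to\infty$ with $k/n\to0$. Uniformly over absolutely continuous $Q$ with $|Q'-1|\le a$,*

$$\hat\gamma_k=\langle u_{k/n},Q'\rangle+(\bar E_k-1)+o(k^{-1/2})\quad\text{in }L^2,$$

*where $\bar E_k$ is the mean of $k$ independent unit exponentials.*

**Proof.** Given $E_{(n-k)}=x$, the estimator is the mean of $k$ independent copies of $Q(x+E)-Q(x)$. Let $m(x)=\int_0^\infty Q'(x+u)e^{-u}du$. Then $\hat\gamma_k-\bar E_k$ has conditional mean $m(x)-1$ and conditional variance at most $2a(x)^2/k$. Also $|m'|=|m-Q'|\le2a$.

The variable $E_{(n-k)}$ is distributed as $\sum_{i=k+1}^nE_i/i$, so $E\{E_{(n-k)}-\ln(n/k)\}^4=O(k^{-2})$. Hence $Ea(E_{(n-k)})^2\to0$ and $m(E_{(n-k)})=m(\ln(n/k))+o(k^{-1/2})$ in $L^2$. Finally, $m(\ln(n/k))=\langle u_{k/n},Q'\rangle$. □

**Theorem 4.2.** *Consider a tail model in which $\ell_n$ varies regularly with index $-\nu/2$, where $0<\nu<1$. There are no nonrandom sequences $k_n$ and $\lambda_n>0$ for which $\lambda_n\hat\gamma_{k_n}$ attains the half-length $(1+o(1))\ell_n$.*

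**Proof.** Chebyshev's inequality gives $R_n\ge p\ell_n^2$, so Theorem 3.1(b) applies. Thus $\ell_n\sim\omega(\varepsilon_n)$ with $\varepsilon_n=z/\sqrt n$, and $\omega$ varies regularly at zero with index $\nu$.

Suppose that such sequences exist. For every $Q\in\mathcal Q_1$, the estimator is within $o(1)$ of 1 with probability at least $1-2p$. At $Q=\mathrm{id}$ this forces $k_n\to\infty$ and $\lambda_n\to1$. If $k_n/n\to t>0$ along a subsequence, the law of large numbers at $SQ$ gives $\langle u_t,(SQ)'\rangle=1$ for all $Q\in\mathcal Q_1$. Then $b(S^*u_t)=0$, contrary to (2.6). Hence $k_n/n\to0$.

Put $w_n=\lambda_nu_{k_n/n}$, so that $\varepsilon_n\|w_n\|\sim z/\sqrt{k_n}$. By (2.7), Lemma 4.1 applies uniformly to the functions $SQ$ with $Q\in\mathcal Q_1^\circ$. Since $\langle w_n,(SQ)'\rangle=\langle S^*w_n,Q'\rangle$, the two error bounds imply, for every fixed $\tau$,

$$b(S^*w_n)+\varepsilon_n\|w_n\|\le(1+o(1))\,\omega(\varepsilon_n). \tag{4.1}$$

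On the other hand, (2.4) gives, for all $w$ and $\varepsilon$,

$$b(S^*w)+\varepsilon\|w\|\ge e^{-\tau/2}\omega(\varepsilon). \tag{4.2}$$

Let $q$ be a limit point of the bounded sequence $\varepsilon_n\|w_n\|/\omega(\varepsilon_n)$. Use (4.2) with $w=w_n$ and $\varepsilon=y\varepsilon_n$, combine it with (4.1), and let $\tau\to0$. We get $y^\nu\le1+(y-1)q$ for all $y>0$, which forces $q=\nu$. Therefore

$$\varepsilon_n\|w_n\|\sim\nu\,\omega(\varepsilon_n),\qquad b(S^*w_n)\le(1-\nu+o(1))\,\omega(\varepsilon_n).$$

Now fix $y>1$, and let $n'=\lfloor n/y^2\rfloor$ and $w=(w_n+w_{n'})/2$. Since $\|w_{n'}\|\sim y^{\nu-1}\|w_n\|$, we have $\|w\|^2\sim\|w_n\|^2(1+3y^{2\nu-2})/4$. Insert $w$ and $\varepsilon_n$ into (4.2), use the convexity of $b$, and let $n\to\infty$ and then $\tau\to0$. This gives

$$1\le\tfrac12(1-\nu)(1+y^\nu)+\tfrac12\nu(1+3y^{2\nu-2})^{1/2}.$$

The right side equals 1 at $y=1$, where its derivative is $-\nu(1-\nu)/4<0$. This is a contradiction. □

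Next we show that a nonlinear combination of two Hill estimators can realize the gain allowed by Theorem 3.1.

**Theorem 4.3.** *The constant $\mu^*$ in Theorem 3.1(b) cannot be replaced by a smaller one.*

**Proof.** Fix $c>0$ and an integer $k_0>c^2$. For $j\ge1$ let $k_j=j!\,k_0$, $a_j=c/\sqrt{k_j}$ and $n_j=\lceil k_je^{j^2}\rceil$. Take the model (2.1) with $a=a_j$ on $[(j-1)^2,j^2)$. It satisfies (2.6) by the proof of Corollary 3.3. Since

$$\|(a_j-a)_+\|\le a_je^{-j^2/2}\sim c/\sqrt{n_j},$$

Lemma 2.1 gives $\omega(c/\sqrt{n_j})\ge(1-o(1))a_j$. By (3.7), $\liminf k_jR_{n_j}^{\rm lin}\ge c^2/(1+c^2)$.

For $n=n_j$ write $k=k_j$, $H=\hat\gamma_k$ and $H'=\hat\gamma_{jk}$. By Lemma 4.1, uniformly over $Q\in\mathcal Q_1$ and in $L^2$,

$$\sqrt k(H-1)=\sqrt k(\bar E_k-1)+o(1),\qquad\sqrt k(H'-1)=-\theta+o(1),$$

where $\theta=\theta_j(Q)\in[-c,c]$ is nonrandom. Let $g$ be the estimator attaining $B(c)$. It is a posterior mean for a prior on $[-c,c]$, hence bounded and Lipschitz. The scale equivariant estimator

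$$\tilde\gamma=H'\big\{1+k^{-1/2}g\big(\sqrt k(H/H'-1)\big)\big\}$$

then satisfies $\sqrt k(\tilde\gamma-1)=g(\theta+\sqrt k(\bar E_k-1))-\theta+o(1)$ in $L^2$, uniformly. Hence $\limsup k_jR_{n_j}\le B(c)$, and

$$\limsup_{n\to\infty}\frac{R_n^{\rm lin}}{R_n}\ge\frac{c^2}{(1+c^2)B(c)}.$$

Since $c$ is arbitrary, the result follows. □

Finally, without threshold stability a nonlinear estimator can gain a power of $n$.

**Theorem 4.4.** *There is a set $\mathcal Q$ satisfying (M1), (M3) and (M4) for which $R_n=O(n^{-2}\ln^2n)$ while $\liminf nR_n^{\rm lin}>0$.*

**Proof.** Let $\mathcal Q$ consist of the functions

$$Q(s)=\mu+\gamma\Big(I\{s\ge1\}+s+\int_0^s\eta\Big),\qquad|\eta(s)|\le\frac1{2+s}.$$

The three conditions are immediate. Estimate $\gamma$ by the largest spacing $Y_{(n-i+1)}-Y_{(n-i)}$ with $n/4\le i\le n/2$. The jump of $Q$ falls in the spacing with $i=N(1)$, which is in this range except with exponentially small probability. Apart from the jump, all these spacings are bounded by $6\gamma/n$ times the maximum of $n$ unit exponentials. This gives the bound on $R_n$.

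Now let an estimator (1.1) have maximal risk $r^2\le1/n$. Its mean is $\int g\,dQ$, where $g(x)=Ec_{N(x)}$ and $c_0=c_n=0$. Taking $\eta=0$ and $\eta(x)=\pm\,\mathrm{sign}(g(x))/(2+x)$ gives

$$\Big|g(1)+\int_0^\infty g-1\Big|\le r,\qquad\int_0^\infty\frac{|g(x)|}{2+x}\,dx\le r. \tag{4.3}$$

Here $g(x)=e^{-x}\Pi(e^{-x})$, where $\Pi$ is a polynomial of degree less than $n$. Expansion in Legendre polynomials shows that $\sup_{[0,1]}|\Pi|\le n^2\int_0^1|\Pi|$. So at least half of $\int|g|$ comes from $x\le\ln(2n^2)$, and (4.3) gives $\int|g|=O(r\ln n)\to0$.

Take $\eta=0$ and $\gamma=1$, and replace each $E_j$ by $\lambda E_j$, where $|\lambda-1|\le n^{-1/2}$. The chi-squared divergence of the new exponential sample from the old one is $\{1-(\lambda-1)^2\}^{-n}-1\le3$. By Cauchy–Schwarz, the mean of the estimator changes by at most $2r$. The new mean is $g(1/\lambda)+\lambda\int g$. Hence $g\ge1/2$ on an interval of length at least $n^{-1/2}$ around 1, for large $n$. By (4.3), $r\ge1/(8\sqrt n)$. □

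## References

Aban, I.B., Meerschaert, M.M., 2004. Generalized least-squares estimators for the thickness of heavy tails. J. Statist. Plann. Inference 119, 341–352.

Armstrong, T.B., Kolesár, M., 2018. Optimal inference in a class of regression models. Econometrica 86, 655–683.

arXiv:2612.08077, 2026. Honest confidence sets for the tail index under second-order bias of unknown exponent. Preprint.

Beirlant, J., Bouquiaux, C., Werker, B.J.M., 2006. Semiparametric lower bounds for tail index estimation. J. Statist. Plann. Inference 136, 705–729.

Beirlant, J., Dierckx, G., Goegebeur, Y., Matthys, G., 1999. Tail index estimation and an exponential regression model. Extremes 2, 177–200.

Boucheron, S., Thomas, M., 2015. Tail index estimation, concentration and adaptivity. Electron. J. Statist. 9, 2751–2792.

Carpentier, A., Kim, A.K.H., 2015. Adaptive and minimax optimal estimation of the tail coefficient. Statist. Sinica 25, 1133–1144.

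Csörgő, S., Deheuvels, P., Mason, D.M., 1985. Kernel estimates of the tail index of a distribution. Ann. Statist. 13, 1050–1077.

Donoho, D.L., 1994. Statistical estimation and optimal recovery. Ann. Statist. 22, 238–270.

Donoho, D.L., Liu, R.C., 1991. Geometrizing rates of convergence, II and III. Ann. Statist. 19, 633–667, 668–701.

Donoho, D.L., Liu, R.C., MacGibbon, B., 1990. Minimax risk over hyperrectangles, and implications. Ann. Statist. 18, 1416–1437.

Drees, H., 2001. Minimax risk bounds in extreme value theory. Ann. Statist. 29, 266–294.

Efron, B., Johnstone, I.M., 1990. Fisher's information in terms of the hazard rate. Ann. Statist. 18, 38–62.

Feuerverger, A., Hall, P., 1999. Estimating a tail exponent by modelling departure from a Pareto distribution. Ann. Statist. 27, 760–781.

Hall, P., Welsh, A.H., 1984. Best attainable rates of convergence for estimates of parameters of regular variation. Ann. Statist. 12, 1079–1084.

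Hill, B., 1975. A simple general approach to inference about the tail of a distribution. Ann. Statist. 3, 1163–1174.

Huber, P.J., 1968. Robust confidence limits. Z. Wahrsch. Verw. Gebiete 10, 269–278.

Ibragimov, I.A., Khas'minskii, R.Z., 1985. On nonparametric estimation of the value of a linear functional in Gaussian white noise. Theory Probab. Appl. 29, 18–32.

Juditsky, A., Nemirovski, A., 2009. Nonparametric estimation by convex programming. Ann. Statist. 37, 2278–2300.

Novak, S.Y., 2014. Lower bounds to the accuracy of inference on heavy tails. Bernoulli 20, 979–989.

Polyanskiy, Y., Wu, Y., 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Resnick, S., Stărică, C., 1997. Smoothing the Hill estimator. Adv. Appl. Probab. 29, 271–293.

Sasaki, Y., Wang, Y., 2022. On uniform confidence intervals for the tail index and the extreme quantile. arXiv:2210.05074.

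van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press, Cambridge.
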